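# Window Effects and Recovery of Individual Trajectories from Size-Shape Fréchet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Size-shape Fréchet means of positive or monotone trajectories are computed after each trajectory has been normalized over an observation window. We ask what happens when the end of this window moves. For a population, the integrated discrepancy between the means on short and long windows equals a weighted Fréchet variance, so the means are compatible only if all trajectories have the same shape. For a finite sample, the mean shapes for an arbitrarily short range of endpoints determine the entire shape of every subject, under two nondegeneracy conditions. The corresponding Fréchet regression fits also determine each subject's predictors. For samples in general position, recovery is Lipschitz stable in the Wasserstein metric. The Lipschitz constant can grow exponentially with the sample size $n$, but for trajectories of finite smoothness, such as random splines, $O(\log n)$ digits of the means suffice to recover all shapes over the range of endpoints.

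*Keywords:* functional data, identifiability, monotonicity, positivity, size-shape decomposition, Wasserstein barycenter.

## 1 Introduction

Activity profiles are positive and growth curves are increasing, and a summary of such data should have the same property. Kundu and Müller (2024) achieve this by splitting each trajectory into a size and a shape, where the shape is a probability distribution on the time domain. Sizes are averaged in the usual way, and shapes are averaged in the Wasserstein metric (Agueh and Carlier, 2011). Predictors enter through Fréchet regression (Petersen and Müller, 2019).

The time domain, however, is chosen by the analyst. In their medfly study, Kundu and Müller are interested in the first 30 days of life and fit the shapes over a somewhat longer period to limit boundary effects. For a cross-sectional mean such a choice is immaterial. For the size-shape mean it changes the normalization of every subject by a different factor. This raises the question that we study: *how does the mean depend on the window, and what does this dependence reveal about the data?*

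Recent work on univariate Wasserstein barycenters gives minimax rates (Bourarach et al., 2026), conditions for the preservation of distributional properties (Zobel and Munk, 2026) and private algorithms (Gu et al., 2025). The distributions being averaged are held fixed there, and we know of no study of varying windows. The closest results come from functional equations. A windowed quantile is a weighted quasi-arithmetic mean of the endpoints of the window, and the Matkowski–Sutô problem asks when two quasi-arithmetic means average to the arithmetic mean (Daróczy and Páles, 2002). Our problem involves any number of means, with varying weights. It is also related to the identification of sums of ridge functions (Buhmann and Pinkus, 1999) and to abelian relations of planar webs. For analytic webs with a symmetry, Marín et al. (2006) showed that such relations consist of exponential polynomials. Our Lemma A.2 is a counterpart of this fact that needs only one derivative, on a short interval.

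We show that the window effect measures the variance of a population, and that for a sample it determines the individual trajectories. We also quantify the precision needed to recover them. Reconstruction of records from many aggregate statistics is a familiar theme in data privacy (Dinur and Nissim, 2003). Here the aggregates are one and the same mean, reported at different lengths of follow-up.

Section 2 defines the windowed means and Section 3 contains the variance identity. Identification and stability are treated in Section 4, followed by examples in Section 5 and a discussion in Section 6. Proofs are in the Appendix.

## 2 Size-Shape Means on a Time Window

### 2.1 Positive and monotone functional data

A *shape* is a continuous, strictly increasing function $F$ from $[0,1]$ onto $[0,1]$. Its quantile function is $Q=F^{-1}$. A positive trajectory $Y$ has size $\tau=\int_0^1Y$ and shape $F(t)=\tau^{-1}\int_0^tY$. A monotone trajectory has size $(\rho,\lambda)=(Y(1)-Y(0),Y(0))$ and shape $F=(Y-\lambda)/\rho$.

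If the same decomposition is applied on the window $[0,T]$, $0<T\le1$, the size becomes $\tau F(T)$ or $(\rho F(T),\lambda)$. In both cases the shape becomes $F/F(T)$, with quantile function
$$Q^T(u)=Q(uF(T)),\qquad 0\le u\le1. \tag{1}$$
The two constraints can therefore be treated together. Rescaling the window to unit length would only divide (1) by $T$.

### 2.2 Fréchet means

The Wasserstein distance $d_W$ is the $L^2([0,1])$ distance between quantile functions. The Fréchet mean shapes on $[0,T]$, for a random shape $F$ and for a sample $F_1,\dots,F_n$, thus have quantile functions
$$Q_\oplus^T=\mathbb E\,Q^T\qquad\text{and}\qquad \widehat Q_\oplus^T=n^{-1}\sum_{i=1}^nQ_i^T .$$
We write $Q_\oplus=Q_\oplus^1$ and $F_\oplus=Q_\oplus^{-1}$. Mean trajectories are obtained by recombining the mean shape with the mean size, and they determine both.

## 3 The Window Effect and the Fréchet Variance

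There are two ways to obtain a mean shape on $[0,T]$. One can average on $[0,1]$ and then restrict, or restrict and then average. The difference between the resulting quantiles is
$$D(T,u)=Q_\oplus(uF_\oplus(T))-Q_\oplus^T(u).$$

**Theorem 3.1.** *If $\mathbb E\int_0^1|\log F(t)|\,dt<\infty$, then for $0<\alpha\le1$,*
$$\int_0^1\!\!\int_0^\alpha D(T,u)\,\frac{du}{u}\,dT=\int_0^1\operatorname{cov}\{Q(v),Q(\alpha v)\}\,\frac{dv}{v}. \tag{2}$$
*For $\alpha=1$ this is at least the Fréchet variance $\mathbb E\,d_W^2(F,F_\oplus)$. In particular, $D\equiv0$ if and only if $F$ is almost surely constant.*

The moment condition holds for positive trajectories that are uniformly bounded away from zero and infinity. By (2), the window effect has a direction: on average, longer follow-up moves the early part of the mean to later ages.

The theorem also applies conditionally on a predictor. If two groups have the same mean shape on $[0,1]$ but different values of $\int\operatorname{var}\{Q(v)\}\,dv/v$, their mean shapes must differ on some shorter window. A difference in variability then appears as a difference in means.

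## 4 Recovery and Stability

### 4.1 Identification of individual trajectories

Fix $a\in(0,1)$, possibly very close to 1, and let $J=[a,1]$ be the range of endpoints. The *rate* of a shape is $q=F'/F$. It equals $Y(t)/\int_0^tY$ for positive data and $Y'(t)/\{Y(t)-Y(0)\}$ for monotone data. A function on $(0,1]$ is *elementary* if it is a finite linear combination of functions $u^\zeta(\log u)^k$, with $\zeta\in\mathbb C$ and integers $k\ge0$. We require the following.

**(A1)** Each $F_i$ is continuously differentiable on $J$, and $q_1(1),\dots,q_n(1)$ are distinct.

**(A2)** No $Q_i$ is elementary.

Assumption (A1) says that the subjects have different rates at the end of the study, and it imposes no smoothness outside $J$. If $Q_i\in C^\infty([0,1])$, then (A2) only says that $Q_i$ is not a polynomial, because the Mellin transform of such a function has no poles other than simple ones at nonpositive integers.

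Tildes will refer to a second sample of $n$ shapes, with windowed means $\widetilde Q_\oplus^T$. This sample need not satisfy (A1) or (A2).

**Theorem 4.1.** *Assume (A1) and (A2), and let $\widetilde F_1,\dots,\widetilde F_n$ be any shapes that are continuously differentiable on $J$. If $\widetilde Q_\oplus^T=\widehat Q_\oplus^T$ for all $T\in J$, then there is a permutation $\pi$ such that $\widetilde F_{\pi(i)}=F_i$ on all of $[0,1]$, for every $i$.*

Thus the mean activity profiles on $[0,T]$, for $T$ between 30 and 31 days, determine the shape of each fly's profile from birth.

The result extends to sizes and predictors. For centered predictors $X_i\in\mathbb R^p$ with nonsingular sample covariance $\widehat\Sigma$, put $s_{in}(x)=1+X_i^\top\widehat\Sigma^{-1}x$. The global Fréchet regression fit on $[0,T]$ is the $L^2$ projection of $n^{-1}\sum_is_{in}(x)Q_i^T$ onto the quantile functions.

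**Corollary 4.1.** *Assume (A1) and (A2). Among samples of size $n$ with shapes that are continuously differentiable on $J$, the following hold up to relabeling.*

*(i) If $F_1,\dots,F_n$ are linearly independent on $J$, the mean trajectories for $T\in J$ determine every positive trajectory $Y_i$. For monotone data they determine every $Y_i-Y_i(0)$.*

*(ii) The global Fréchet regression fits, for $T\in J$ and $x$ in a neighborhood of zero, determine every pair $(F_i,X_i)$.*

### 4.2 Stability

Reported means are subject to error. Fix $K>1$, and let $\mathcal F_r$ be the class of shapes with $F'\ge K^{-1}$, Lipschitz continuous $F^{(r-1)}$, and $\|F^{(k)}\|_\infty\le K$ for $1\le k\le r$. We measure the discrepancy between the means of two samples by
$$\eta=\sup_{T\in J}\|\widetilde Q_\oplus^T-\widehat Q_\oplus^T\|_{L^2([0,1])},$$
the largest Wasserstein distance between their mean shapes. Our first bound uses a condition of general position.

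**(A3)** The functions $Q_1,\dots,Q_n$ are linearly independent. Whenever $\operatorname{Re}z=1/2$ and $0<b<1$, the functions $F_1^{-z},\dots,F_n^{-z}$ are linearly independent on $[b,1]$.

**Theorem 4.2.** *Let $F_1,\dots,F_n\in\mathcal F_2$ satisfy (A1)–(A3). There is a constant $C$, depending on this sample and on $a$ and $K$, such that for all $\widetilde F_1,\dots,\widetilde F_n\in\mathcal F_2$,*
$$\min_\pi\max_{1\le i\le n}d_W(F_i,\widetilde F_{\pi(i)})\le C\eta .$$

Any sample that reproduces the means to within $\eta$ therefore reproduces every subject to within $C\eta$. The reverse bound, with a constant depending on $n$, $a$ and $K$, need not be invoked for this conclusion. Since $T\mapsto Q^T(u)$ is Lipschitz with constant $K^2$, observing the means only on a grid of mesh $h$ adds at most $2K^2h$ to $\eta$.

The constant $C$ can be exponentially large in $n$ (Proposition 5.1). To obtain polynomial dependence, we replace (A1)–(A3) by two quantitative assumptions, with $0<\kappa\le1$ and an integer $r\ge3$. Here $\nabla_\delta G(y)=G(y+\delta)-G(y)$.

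**(S1)** For $i\ne j$, $\;|q_i-q_j|+|q_i'-q_j'|\ge\kappa$ on $J$.

**(S2)** For all $i$ and $0<\delta\le\kappa$, $\;\|\nabla_\delta^{r+1}Q_i\|_{L^2}\ge\kappa\delta^{r+1/2}$. The norm is taken over those $y$ for which $y$ and $y+(r+1)\delta$ lie in $U_i=[F_i(a/2),F_i(a)]$.

Assumption (S1) allows the rates to cross, provided that they are not tangent. Assumption (S2) says that each trajectory has limited smoothness early in the study. The exponent $r+1/2$ is the one produced by a jump in the $r$th derivative, as at a spline knot.

**Theorem 4.3.** *Let both samples lie in $\mathcal F_r$, $r\ge3$, and let the first satisfy (S1) and (S2). There is a constant $C$, depending only on $a$, $r$ and $K$, such that*
$$\min_\pi\max_{1\le i\le n}\ \sup_{J}\bigl(|F_i-\widetilde F_{\pi(i)}|+|F_i'-\widetilde F_{\pi(i)}'|\bigr)\le C\,n^5\kappa^{-3}\,\eta^{1/(8r+4)} .$$

This bound concerns the shapes on $J$, so it is most informative when $a$ is small. The exponents have not been optimized.

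## 5 Examples

### 5.1 Truncated normal shapes and binned trajectories

The simulations of Kundu and Müller (2024) use $\mathcal N(\mu_i,1)$ distributions truncated to $[0,1]$. For these,
$$1/q_i(1)=\int_0^1\exp\{(1-t^2)/2-\mu_i(1-t)\}\,dt$$
is strictly decreasing in $\mu_i$. Moreover $Q_i$ is smooth and solves $Q_i'=c_i\exp\{(Q_i-\mu_i)^2/2\}$ with $c_i>0$, so it is not a polynomial. Theorem 4.1 thus applies to every such sample with distinct $\mu_i$.

The theorem also applies to positive, nonconstant step functions, such as binned trajectory estimates. It suffices that $J$ lie inside the last bin and that the normalized heights of that bin be distinct. The quantile functions have corners and are therefore not elementary.

### 5.2 Tied rates and finitely many windows

The distinctness condition in (A1) cannot be omitted. Take nonzero smooth functions $\psi_1,\psi_2,\psi_3$ with disjoint supports in $(0,1)$ and $|\psi_k'|\le1/2$. For $s\in\{-1,1\}^3$ put $F_s(t)=t+\sum_ks_k\psi_k(t)$. These shapes are not analytic, so they satisfy (A2). In
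$$Q_s^T(u)=\int_0^T\mathbf 1\{F_s(t)<uF_s(T)\}\,dt,$$
the integrand depends on at most two signs. Hence the four shapes with $s_1s_2s_3=1$ and the four with $s_1s_2s_3=-1$ have the same mean on every window $[0,T]$.

Nor can $J$ be replaced by finitely many endpoints $T_1<\dots<T_m=1$, if $n\ge2$ and the shapes lie in $\mathcal F_2$. Replacing $(Q_1,Q_2)$ by $(Q_1+\psi,Q_2-\psi)$, for a small smooth $\psi$ supported in $(\max_iF_i(T_{m-1}),1)$, changes none of these means.

### 5.3 Exponential trajectories and random splines

The precision needed for recovery differs greatly between analytic and finitely smooth trajectories.

**Proposition 5.1.** *There are constants $c,C>0$, depending only on $a$, such that for every $n\ge2$ there are two samples of positive trajectories $e^{\beta t}$, $7/4\le\beta\le9/4$, with the following properties. Both satisfy (A1)–(A3), and (S1) with $\kappa=cn^{-2}$. Furthermore $\eta\le C4^{-n}$, while for all $i,j$,*
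$$d_W(F_i,\widetilde F_j)\ge cn^{-2},\qquad |F_i'(1)-\widetilde F_j'(1)|\ge cn^{-2}.$$

In particular, Theorem 4.3 is false without (S2).

Next consider independent copies $Y_1,\dots,Y_n$ of $Y=Z+\sum_{k=1}^p\xi_kB_k$. The $B_k$ form a cubic B-spline basis with fixed simple interior knots, one of which lies in $(a/2,a)$. The vector $\xi$ has a bounded density with compact support in $(0,\infty)^p$. The process $Z\ge0$ is independent of $\xi$ and arbitrary, except that its $C^4$ norm is bounded by a constant. The shapes then lie in $\mathcal F_4$ for a suitable $K$.

**Proposition 5.2.** *With probability $1-O(n^{-1})$, this sample satisfies (S1) and (S2) with $r=4$ and $\kappa=n^{-3}$. On this event the bound of Theorem 4.3 is $Cn^{14}\eta^{1/36}$.*

In this model, $O(\log n)$ digits of the means determine all $n$ shapes on $J$ to any polynomial accuracy. The samples in Proposition 5.1 agree to a number of digits proportional to $n$.

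## 6 Discussion

The window is part of the definition of a size-shape mean. Extending it changes the mean at earlier ages by an amount that is tied exactly to the variability of the shapes, so groups should be compared on a common window. A sequence of precisely reported means at increasing follow-up should also not be assumed to conceal the individual trajectories.

Several questions remain. We have not shown that (A2) is necessary, and we do not know whether it can be removed. Our stability bounds hold for any sample that fits the reported means, but we give no efficient algorithm for finding one. The best exponents in Theorem 4.3 are also unknown.

## Appendix A: Proofs

We write $G^*(z)=\int_0^1v^{z-1}G(v)\,dv$ for the Mellin transform. The transform of $v^\zeta(-\log v)^k/k!$ is $(z+\zeta)^{-k-1}$. By partial fractions and uniqueness of the transform, a continuous $G$ is elementary whenever $G^*$ is rational and vanishes at infinity.

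### A.1 Proof of Theorem 3.1

For any shape, the substitution $\alpha v=uF(T)$ and Tonelli's theorem give
$$\int_0^1\!\!\int_0^\alpha Q(uF(T))\frac{du}{u}\,dT=\int_0^1\!\!\int_0^{F(T)}Q(\alpha v)\frac{dv}{v}\,dT=\int_0^1Q(\alpha v)\{1-Q(v)\}\frac{dv}{v}.$$
This is at most $\int_0^1Q(v)\,dv/v=\int_0^1|\log F|$. It therefore has finite expectation for the random shape, and it is finite for $F_\oplus$. Subtracting the expectation of the identity for $F$ from the identity for $F_\oplus$ yields (2).

The remaining claims follow from $1/v\ge1$ and $\mathbb E\,d_W^2(F,F_\oplus)=\int_0^1\operatorname{var}\{Q(v)\}\,dv$. ∎

### A.2 Auxiliary results

**Lemma A.1.** *Let $\phi_1,\dots,\phi_m,R$ be functions on $[t_0,t_1]\times\mathbb C$ that are entire in the second argument. Suppose that as $|z|\to\infty$, uniformly in $\theta\in[0,1]$ and $\omega=z/|z|$,*
$$\phi_k(t_0+\theta/|z|,z)-\psi_k(\theta,\omega)\to0,\qquad R(t_0+\theta/|z|,z)\to0,$$
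*where the $\psi_k$ are continuous and $\psi_1(\cdot,\omega),\dots,\psi_m(\cdot,\omega)$ are linearly independent for each $\omega$. Let $b_1,\dots,b_m$ be holomorphic on $\operatorname{Re}z>1$, with*
$$\sum_kb_k(z)\phi_k(T,z)=R(T,z),\qquad T\in[t_0,t_1]. \tag{3}$$
*Then each $b_k$ is rational and vanishes at infinity. If $R\equiv0$, then each $b_k\equiv0$.*

*Proof.* By compactness of the unit circle and of the unit sphere in $\mathbb C^m$, there is $c>0$ such that for all large $|z|$ and all $x\in\mathbb C^m$,
$$\sup_{\theta\in[0,1]}\Bigl|\sum_kx_k\phi_k(t_0+\theta/|z|,z)\Bigr|\ge c\max_k|x_k| . \tag{4}$$
In particular the $\phi_k(\cdot,z)$ are linearly independent for some $z$. Hence there are $T_1,\dots,T_m$ for which the entire function $\det\{\phi_k(T_j,z)\}$ is not identically zero. Cramer's rule extends the $b_k$ meromorphically to $\mathbb C$, and (3) persists for every $T$ by the identity theorem.

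Away from poles and for large $|z|$, (4) gives
$$\max_k|b_k(z)|\le c^{-1}\sup_\theta|R(t_0+\theta/|z|,z)|\to0 .$$
So the $b_k$ have no poles outside a disc and tend to zero, which makes them rational. If $R\equiv0$, the same bound shows that they vanish. ∎

**Lemma A.2.** *Let $F_1,\dots,F_m$ be shapes that are continuously differentiable on $I=[t_0,t_1]\subset(0,1]$, and suppose that any two of their rates are either identical on $I$ or different at $t_0$. Partition the indices into classes $\mathcal C$ with identical rates. If $\sum_jc_jQ_j^T\equiv0$ for all $T\in I$, then each function*
$$G_{\mathcal C}=\sum_{j\in\mathcal C}c_jQ_j^{t_0}$$
*is elementary. If in addition $\sum_{j\in\mathcal C}c_j=0$ for every class, then every $G_{\mathcal C}$ vanishes.*

*Proof.* The ratio $\varphi_{\mathcal C}(T)=F_j(T)/F_j(t_0)=\exp\int_{t_0}^Tq_j$ is the same for all $j\in\mathcal C$. The formula $G_{\mathcal C}(v)=\sum_{j\in\mathcal C}c_jQ_j(vF_j(t_0))$ extends $G_{\mathcal C}$ to $v\le\varphi_{\mathcal C}(t_1)$, and
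$$G_{\mathcal C}(\varphi_{\mathcal C}(t))=t\sum_{j\in\mathcal C}c_j,\qquad t\in I. \tag{5}$$
The hypothesis reads $\sum_{\mathcal C}G_{\mathcal C}(u\varphi_{\mathcal C}(T))=0$. Its Mellin transform in $u$ is
$$\sum_{\mathcal C}G_{\mathcal C}^*(z)\,\varphi_{\mathcal C}(T)^{-z}=-\sum_{\mathcal C}\varphi_{\mathcal C}(T)^{-z}\int_1^{\varphi_{\mathcal C}(T)}v^{z-1}G_{\mathcal C}(v)\,dv .$$
The right side is entire in $z$.

At $T=t_0+\theta/|z|$ we have $\log\varphi_{\mathcal C}(T)=\{\theta q_{\mathcal C}(t_0)+o(1)\}/|z|$. Thus the right side is $O(1/|z|)$, and $\varphi_{\mathcal C}(T)^{-z}$ approaches $\exp\{-\omega\theta q_{\mathcal C}(t_0)\}$. These exponentials are linearly independent in $\theta$, so Lemma A.1 gives the first claim. Under the additional hypothesis the right side vanishes by (5), which gives the second. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.1

For all $b\in J$ sufficiently close to 1, with $b<1$,
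$$\text{no two of the }q_i\text{ meet on }[b,1],\text{ and no }Q_i^T\text{ with }T\in[b,1]\text{ is elementary.} \tag{6}$$
The first part follows from (A1). For the second, suppose that $Q_i^T$ is elementary along a sequence $T\uparrow1$. Elementary functions are analytic on $(0,\infty)$ and remain elementary under dilation. The resulting expressions for $Q_i$ on the intervals $(0,F_i(T)]$ therefore coincide, contradicting (A2).

Every interval contains a subinterval on which two given continuous functions are either identical or nowhere equal. Applying this in turn to all pairs among the $2n$ rates, we find $[t_0,t_1]\subset[b,1]$ to which Lemma A.2 applies. We use coefficient $1$ for the first sample and $-1$ for the second.

By (6), the $F_i$ lie in $n$ different classes. None is alone in its class, since $Q_i^{t_0}$ would then be elementary. So each of these classes contains a member of the second sample. That sample has only $n$ members, so each class contains exactly one, and there are no other classes.

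All class sums of coefficients are now zero. The second part of Lemma A.2 gives $Q_i^{t_0}=\widetilde Q_{\pi(i)}^{t_0}$ for a permutation $\pi$. Let $b\uparrow1$ along a sequence on which $\pi$ is constant. Continuity gives $Q_i=\widetilde Q_{\pi(i)}$, proving the theorem.

For part (i) of the corollary, the shapes are known by the theorem. The mean size $n^{-1}\sum_i\tau_iF_i(T)$, $T\in J$, then determines the $\tau_i$, and the same argument applies to the $\rho_i$.

For part (ii), all weights are positive for $x$ near zero, so the projection has no effect. The fit at $x=0$ is the mean, and it identifies the shapes. After relabeling,
$$\sum_i\{s_{in}(x)-\widetilde s_{in}(x)\}Q_i^T\equiv0,\qquad T\in J.$$
On $[b,1]$ the classes are singletons, so Lemma A.2 and (6) force every coefficient to vanish. Thus the vectors $W_i=\widehat\Sigma^{-1}X_i$ are determined. So is $\widehat\Sigma^{-1}=n^{-1}\sum_iW_iW_i^\top$, and hence so is each $X_i$. ∎

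### A.4 Proof of Theorem 4.2

We follow the usual route from uniqueness for a linearized inverse problem to stability; compare Stefanov and Uhlmann (2009).

Suppose that the bound fails. Then there is a sequence of second samples, whose index we suppress, along which the ratio of $\eta$ to the left side tends to zero. In particular $\eta\to0$. The class $\mathcal F_2$ is compact in $C^1$. By Theorem 4.1 we may pass to a subsequence and relabel so that $\widetilde F_i\to F_i$ in $C^1$. Put
$$\Delta=\max_id_W(F_i,\widetilde F_i),\qquad \widetilde h_i=(\widetilde Q_i-Q_i)/\Delta,\qquad \widetilde e_i=(\widetilde F_i-F_i)/\Delta .$$
Then $\eta/\Delta\to0$ and $\max_i\|\widetilde h_i\|_2=1$. We may assume that $\widetilde h_i\to h_i$ weakly in $L^2$.

*Step 1: linearization.* By (1), uniformly in $T\in J$,
$$\sum_i\bigl\{\widetilde h_i(u\widetilde F_i(T))+\widetilde e_i(T)\,\widetilde g_i(T,u)\bigr\}\to0\quad\text{in }L^2(du). \tag{7}$$
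Here $\widetilde g_i$ is a difference quotient of $Q_i$ that converges uniformly to $g_i(T,u)=uQ_i'(uF_i(T))$.

By (A3) and $Q_i(0)=0$, the functions $g_i(1,\cdot)$ are linearly independent. Choose $\chi_1,\dots,\chi_n\in C_c^\infty(0,1)$ such that the matrix $\{\int g_i(T,u)\chi_j(u)\,du\}$ is invertible at $T=1$. Then choose $b$ so that it is invertible on $[b,1]$ and (6) holds. The substitution $y=uF_i(T)$ shows that this matrix is $C^1$ in $T$. Likewise,
$$\int\widetilde h_i(u\widetilde F_i(T))\chi_j(u)\,du=\widetilde F_i(T)^{-1}\int\widetilde h_i(y)\,\chi_j\bigl(y/\widetilde F_i(T)\bigr)\,dy$$
converges uniformly to a $C^1$ function of $T$, because weak convergence is uniform on compact sets of test functions.

Testing (7) against the $\chi_j$ shows that $\widetilde e_i\to e_i$ uniformly on $[b,1]$, where $e_i\in C^1$ and $e_i(1)=0$. Taking weak limits in (7), we obtain for each $T\in[b,1]$
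$$\sum_i\bigl\{h_i(uF_i(T))+e_i(T)g_i(T,u)\bigr\}=0\quad\text{for almost all }u. \tag{8}$$
Also, since $\widetilde Q_i(\widetilde F_i(t))=t=Q_i(F_i(t))$,
$$|\widetilde h_i(\widetilde F_i(t))|\le K|\widetilde e_i(t)| . \tag{9}$$
Hence $h_i$ is essentially bounded on $[F_i(b),1]$.

*Step 2: the $e_i$ vanish.* Put $\beta_i=e_i/F_i$ and suppose that some $\beta_l$ is not constant. Choose $[t_0,t_1]\subset[b,1]$ on which $\beta_l'$ has no zero and each $\beta_i'$ is either identically zero or has no zero. Define $\varphi_i=F_i/F_i(t_0)$ and
$$H_i(v)=vF_i(t_0)Q_i'(vF_i(t_0)),\qquad L_i(v)=h_i(vF_i(t_0))+\beta_i(t_0)H_i(v).$$
The $i$th summand in (8) is $L_i(u\varphi_i(T))+\{\beta_i(T)-\beta_i(t_0)\}H_i(u\varphi_i(T))$. Taking Mellin transforms gives
$$\sum_iL_i^*(z)\,\varphi_i(T)^{-z}+\sum_{i:\,\beta_i'\ne0}\frac{H_i^*(z)}{z}\;z\{\beta_i(T)-\beta_i(t_0)\}\varphi_i(T)^{-z}=R(T,z),$$
where $R$ collects the integrals over $[1,\varphi_i(T)]$. Since $L_i$ and $H_i$ are bounded on these intervals, $R$ is entire and is $O(1/|z|)$ at $T=t_0+\theta/|z|$.

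The functions multiplying $L_i^*$ and $H_i^*/z$ approach $e^{-\omega\theta q_i(t_0)}$ and $\omega\theta\beta_i'(t_0)e^{-\omega\theta q_i(t_0)}$, which are linearly independent. By Lemma A.1, $H_l^*(z)/z$ is rational and vanishes at infinity. Integration by parts gives $(Q_l^{t_0})^*(z)=\{t_0-H_l^*(z)\}/z$, so $Q_l^{t_0}$ is elementary. This contradicts (6). Thus every $\beta_i$ is constant, and $e_i\equiv0$ because $e_i(1)=0$.

*Step 3: strong convergence.* By (9), $\widetilde h_i\to0$ uniformly on $[\widetilde F_i(b),1]$. Let $k_i$ equal $\widetilde h_i$ on $[0,\widetilde F_i(b)]$ and zero elsewhere, so that $\max_i\|k_i\|_2\to1$. By (7), $\sum_ik_i(u\widetilde F_i(T))\to0$ in $L^2(0,\infty)$, uniformly in $T\in[b,1]$. Plancherel's theorem for the Mellin transform gives
$$\int_{\operatorname{Re}z=1/2}\int_b^1\Bigl|\sum_ik_i^*(z)\widetilde F_i(T)^{-z}\Bigr|^2dT\,|dz|\to0 . \tag{10}$$

Consider the Gram matrix of the functions $\widetilde F_i^{-z}$ in $L^2([b,1])$. Its diagonal entries are at least $1-b$. Far along the sequence, the differences $\widetilde q_i-\widetilde q_j$, $i\ne j$, are uniformly Lipschitz and bounded away from zero. One integration by parts therefore bounds the off-diagonal entries by $C/|\operatorname{Im}z|$. For bounded $\operatorname{Im}z$, the matrix converges uniformly to the Gram matrix of the $F_i^{-z}$, which is continuous in $z$ and positive definite by (A3).

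The smallest eigenvalue is thus eventually bounded below on the whole line. By (10) and Plancherel's theorem, $\sum_i\|k_i\|_2^2\to0$, a contradiction. ∎

### A.5 Proof of Theorem 4.3

Constants depend only on $a,r,K$. The first $r$ derivatives of all quantile functions are bounded by a constant, as are all rates and their first two derivatives on $J$. We may take $\eta$ to be any positive upper bound on the discrepancy. Put
$$\varepsilon=C_1(n/\kappa)\,\eta^{1/(4r+2)},\qquad L=9n^2\varepsilon/\kappa,\qquad \gamma=C_2\,n\sqrt L,$$
with large constants $C_1,C_2$ to be chosen below. Then $n^2\kappa^{-2}\gamma\le Cn^5\kappa^{-3}\eta^{1/(8r+4)}$. The left side of the theorem is bounded by a constant, so we may assume that $\gamma\le c_0\kappa^2/n^2$ for a small constant $c_0$. In particular $\varepsilon\le L\le\gamma\le1$.

*Step 1: at each $T_0\in J$, every $q_i(T_0)$ is within $\varepsilon$ of one of the other $2n-1$ rates.* Suppose not. Then there is an interval $I\subset J$ of length $c\varepsilon$ on which $q_i$ differs from all the other rates by at least $\varepsilon/2$. Let $j$ index any other shape in either sample. Put $\varrho_j=F_j/F_i$ and
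$$P_j(y)=|I|^{-1}\int_IQ_j(y\varrho_j(T))\,dT,\qquad y\in U_i .$$
Evaluate the difference of the two means at $u=y/F_i(T)\le1$ and average over $T\in I$. Minkowski's inequality gives
$$\Bigl\|Q_i+\sum_j\pm P_j\Bigr\|_{L^2(U_i)}\le n\eta . \tag{11}$$

Averaging makes each $P_j$ smoother by one derivative. Indeed $\varrho_j'=\varrho_j(q_j-q_i)$, so integration by parts yields
$$|I|\,yP_j'(y)=\int_I\frac{\partial_T\{Q_j(y\varrho_j)\}}{q_j-q_i}\,dT=\Bigl[\frac{Q_j(y\varrho_j)}{q_j-q_i}\Bigr]_{\partial I}+\int_IQ_j(y\varrho_j)\frac{q_j'-q_i'}{(q_j-q_i)^2}\,dT .$$
The right side has $y$-derivatives up to order $r$ bounded by $C/\varepsilon$, and $y\ge a/(2K)$. Hence $\|P_j^{(r+1)}\|_\infty\le C\varepsilon^{-2}$.

Applying $\nabla_\delta^{r+1}$ in (11) and using (S2), we get, with some $C_0\ge1$,
$$\kappa\delta^{r+1/2}\le C_0n\varepsilon^{-2}\delta^{r+1}+2^{r+1}n\eta,\qquad0<\delta\le\kappa .$$
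The choice $\delta=\{\kappa\varepsilon^2/(2C_0n)\}^2$ gives
$$\eta\ge c(\kappa/n)^{2r+2}\varepsilon^{4r+2}\ge c(\kappa\varepsilon/n)^{4r+2}=c\,C_1^{4r+2}\eta .$$
This is impossible if $C_1$ is large.

*Step 2: separated endpoints.* Call $T$ *$s$-separated* if $q_1(T),\dots,q_n(T)$ differ pairwise by more than $2s$. We claim that for $0<s\le\gamma$, every subinterval of $J$ of length $9n^2s/\kappa$ contains such a point.

This length is at most $9c_0\kappa$. If $|q_i-q_j|\le2s$ somewhere on the subinterval, then (S1) and the bound on second derivatives give $|q_i'-q_j'|\ge\kappa/4$ throughout it. The set on which $|q_i-q_j|\le2s$ thus has measure at most $16s/\kappa$. Summing over pairs gives less than $8n^2s/\kappa$, which proves the claim.

At an $\varepsilon$-separated point, Step 1 provides for each $q_i$ a rate from the second sample within distance $\varepsilon$. These are different for different $i$, so they exhaust the second sample. Such points occur in every subinterval of length $L$. Consequently, for all $T\in J$ and all $j$,
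$$\min_i|\widetilde q_j(T)-q_i(T)|\le CL . \tag{12}$$

*Step 3: matching across endpoints.* Fix $j$ and $T\in J$. Take $n+1$ points of $J$ with spacing $\sqrt L$, all within $n\sqrt L$ of $T$. At two of them the minimum in (12) is attained by the same $i$. By the mean value theorem, $|\widetilde q_j'-q_i'|\le C\sqrt L$ at an intermediate point. The derivative bounds then give, for large $C_2$,
$$|\widetilde q_j(T)-q_i(T)|+|\widetilde q_j'(T)-q_i'(T)|\le\gamma . \tag{13}$$
As $2\gamma<\kappa$, (S1) shows that only one $i$ satisfies (13) at a given $T$. The sets on which (13) holds for the various $i$ are closed and disjoint, and they cover $J$. By connectedness, $i=\sigma(j)$ does not depend on $T$.

Now take a $\gamma$-separated point, which exists by Step 2. There each $q_i$ is within $\varepsilon$ of some $\widetilde q_j$, and hence within $2\gamma$ of $q_{\sigma(j)}$. This forces $\sigma(j)=i$, so $\sigma$ is a permutation. Finally, $F(t)=\exp(-\int_t^1q)$ and $F'=qF$, so (13) bounds the left side of the theorem by $C\gamma$. ∎

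### A.6 Proofs of Propositions 5.1 and 5.2

*Proposition 5.1.* For $Y(t)=e^{\beta t}$ we have
$$Q_\beta^T(u)=\beta^{-1}\log(1-u+ue^{\beta T}),\qquad 1/q_\beta(T)=\int_0^Te^{-\beta s}\,ds .$$
On the stated range of $\beta$, the derivative $\partial_\beta q_\beta(T)$ is bounded below by a positive constant for $T\in J$. So is the $\beta$-derivative of the expected value of the distribution $F_\beta$, since it equals the variance. Hence both $|q_\beta(T)-q_{\beta'}(T)|$ and $d_W(F_\beta,F_{\beta'})$ are at least $c|\beta-\beta'|$.

For distinct parameters, (A1) follows. Condition (A2) holds because $Q_\beta$ is smooth and not a polynomial. For (A3), the derivatives $Q_\beta'$ are rational functions with distinct poles. The functions $(e^{\beta t}-1)^{-z}$ are analytic on $(0,\infty)$, and for $\operatorname{Re}z=1/2$ they decay at the distinct rates $e^{-\beta t/2}$.

We use moment matching at Chebyshev points, a standard device; see, for example, Kong and Valiant (2017). Put
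$$\beta_j=2+\tfrac14\cos\{(2\pi j+\vartheta)/n\},\qquad j=1,\dots,n,$$
with $\vartheta=\pi/3$ for the first sample and $\vartheta=2\pi/3$ for the second. The sums $\sum_j(\beta_j-2)^k$ do not depend on $\vartheta$ when $k<n$. On the complex disc $|\beta-2|\le1$ we have $\operatorname{Re}(1-u+ue^{\beta T})\ge\cos1$. Thus $Q_\beta^T(u)$ is holomorphic and bounded there, uniformly in $u$ and $T$. Taylor expansion at $\beta=2$ gives $\eta\le C4^{-n}$.

The points $4(\beta_j-2)$ are the $n$ solutions of $\mathsf T_n=1/2$ for the first sample and of $\mathsf T_n=-1/2$ for the second, where $\mathsf T_n$ is the Chebyshev polynomial. Between consecutive solutions of either equation, $|\mathsf T_n|$ attains the value 1. Since $|\mathsf T_n'|\le n^2$ on $[-1,1]$, all $2n$ parameters are at least $1/(4n^2)$ apart. This gives (S1) and both lower bounds, as $F'(1)=q(1)$. ∎

*Proposition 5.2.* Condition on the $Z_i$ and put $A(T)=\int_0^TY$. The spline space contains the quadratic polynomials, so the affine map $\xi\mapsto(A(T),Y(T),Y'(T))$ has rank three, uniformly over the compact set $J$. This triple therefore has a uniformly bounded density with bounded support, and $A(T)$ is bounded below. It follows that
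$$(q,q')=\bigl(Y/A,\;Y'/A-Y^2/A^2\bigr)$$
has a uniformly bounded density at each $T\in J$.

If (S1) fails for a pair $i,j$, then $|q_i-q_j|+|q_i'-q_j'|\le C\kappa$ at some point of a fixed $\kappa$-net of $J$. At each point this has probability $O(\kappa^2)$. A union bound over points and pairs gives $O(n^2\kappa)$.

For (S2), let $t_*\in(a/2,a)$ be a knot and put $y_*=F(t_*)$. The jump of $Y'''$ at $t_*$ is a nonzero linear function of $\xi$. The jump $w$ of $Q^{(4)}$ at $y_*$ has comparable magnitude, so $\mathbb P(|w|\le x)=O(x)$. On a neighborhood of $y_*$ of fixed size,
$$Q(y)=w(y-y_*)_+^4/24+G(y),\qquad \|G^{(5)}\|_\infty\le C.$$
Integrating over $[y_*-5\delta,y_*]$ gives, for small $\delta$,
$$\|\nabla_\delta^5Q\|_{L^2}\ge c|w|\delta^{9/2}-C\delta^{11/2}.$$
For large $n$, (S2) therefore holds as soon as $|w|\ge C'\kappa$ for every subject. This fails with probability $O(n\kappa)$. Taking $\kappa=n^{-3}$ completes the proof. ∎

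## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43, 904–924.

Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

Buhmann, M. D. and Pinkus, A. (1999). Identifying linear combinations of ridge functions. *Adv. Appl. Math.* 22, 103–118.

Daróczy, Z. and Páles, Zs. (2002). Gauss-composition of means and the solution of the Matkowski–Sutô problem. *Publ. Math. Debrecen* 61, 157–218.

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *Proc. 22nd ACM Symposium on Principles of Database Systems*, 202–210.

Gu, A., Kunapuli, S., Bun, M., Chien, E. and Greenewald, K. (2025). Differentially private Wasserstein barycenters. arXiv:2510.03021.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45, 2218–2247.

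Kundu, P. and Müller, H.-G. (2024). Decomposition-based intrinsic modeling of shape-constrained functional data. arXiv:2406.12817.

Marín, D., Pereira, J. V. and Pirio, L. (2006). On planar webs with infinitesimal automorphisms. In *Inspired by S. S. Chern*. World Scientific.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47, 691–719.

Stefanov, P. and Uhlmann, G. (2009). Linearizing non-linear inverse problems and an application to inverse backscattering. *J. Funct. Anal.* 256, 2842–2866.

Zobel, M. and Munk, A. (2026). Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.
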